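# Convergence of Adam Without Trajectory Conditions: The Price of $\epsilon$ and of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. (2025) stated a dimension-free and $\epsilon$-free $O(T^{-1/4})$ rate for Adam under $(L_0,L_1,q)$-smoothness and $p$-affine variance. Their result needs three conditions on the trajectory and a lower bound on the size of the updates. We remove all four requirements and determine how much of the conclusion survives. We prove convergence in expectation for all $q\le1$, $p\le2$, every fixed momentum and every $\epsilon\ge0$, starting from $v_0=0$. For fixed $\epsilon\in(0,\sigma_0]$, the leading term is of order $(d\Delta L_0\sigma_0^2/T)^{1/4}$. It has no logarithm and does not depend on $\epsilon$, $L_1$ or $\sigma_1$. For small $\epsilon$ and fixed momentum, we show that the worst-case error of tuned Adam is
$$(d/T)^{1/4}\,\min\{\ln(1/\epsilon),\,T\}^{1/8}$$
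within a factor $(\ln T)^{\pm1/8}$. In particular, the best exponent that holds uniformly in $\epsilon$ is then $1/8$.

## 1 Introduction

Given stochastic gradients $g_t$ of an objective $F:\mathbb R^d\to\mathbb R$, Adam [9] iterates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\gamma\frac{m_t}{\sqrt{v_t}+\epsilon}.\tag{1}$$

The benchmark for the expected gradient norm is $T^{-1/4}$ [1]. For $L$-smooth objectives, Wang et al. [15] reached it for Adam, and Li, Dong and Lin [10] obtained $\sqrt d\,T^{-1/4}$ in the $\ell_1$ norm for RMSProp with momentum. Under generalized smoothness, the analyses in [4, 11] need light-tailed noise, and that in [18] needs coordinate-wise smoothness and noise conditions. Jin et al. [6] recently required only second moments, but their bound in expectation is restricted to $q<1$ and loses a logarithm. All these results keep the denominator away from zero, through $v_0$ or $\epsilon$.

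**Table 1.** Rates in expectation, for fixed problem constants.

| Reference | Noise | Smoothness | Further requirement | Rate |
|---|---|---|---|---|
| [15] | coordinate-wise affine | $L$ | $v_0>0$ | $T^{-1/4}$ (fixed $d$) |
| [10] | coordinate-wise bounded | $L$ | $v_0>0$ | $d^{1/2}T^{-1/4}$ in $\ell_1$ |
| [18] | coordinate-wise affine | coordinate-wise $(L_0,L_1)$ | $\epsilon>0$ | $T^{-1/4}$ (fixed $d$) |
| [6] | polynomial growth | $q<1$ | $v_0,\epsilon>0$ | $(d\ln T)^{1/2}T^{-1/4}$ |
| [13] | $p$-affine | $q\le1$ | Conditions 1–3 | at best $(R/\bar v)T^{-1/4}$ |
| **Thm. 3.3** | $p$-affine | $q\le1$ | $\epsilon>0$ | $d^{1/4}T^{-1/4}$; $d^{1/2}T^{-1/4}$ in $\ell_1$ |
| **Cor. 3.2** | $p$-affine | $q\le1$ | none | $T^{-1/8}$ (fixed $d$), even at $\epsilon=0$ |

Peng et al. [13] read (1) as a sign method and aimed at a bound free of $d$, $\epsilon$ and $\ln T$. The noise term in their Corollary 3.3 is proportional to $(R/\bar v)T^{-1/4}$. Here
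$$R=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},$$
and $\bar v$ is a lower bound on $\mathbb E\big[|m_t^{(j)}|/((v_t^{(j)})^{1/2}+\epsilon)\big]$ at every step. The first step forces $\bar v\le(1-\beta_1)/\sqrt{1-\beta_2}$, so $R/\bar v\ge(2(1-\beta_1))^{-1/2}$. For their choice $1-\beta_1\asymp T^{-1/2}$, this ratio is at least of order $T^{1/4}$, and the noise term does not tend to zero. An unconditional theorem therefore needs a different argument.

This paper makes three contributions.

- We bound the expected gradient norm under the smoothness and noise assumptions of [13] alone, including the endpoints $q=1$, $p=2$ and $\epsilon=0$.
- For fixed $\epsilon>0$, we obtain the rate $T^{-1/4}$ with an explicit leading constant. Under Condition 3 of [13] alone, and for $\epsilon\le\sigma_0/\sqrt d$, this constant is free of $d$ and $\epsilon$.
- We prove lower bounds showing that, for small $\epsilon$, the factors $d^{1/4}$ and $\min\{\ln(1/\epsilon),T\}^{1/8}$ are necessary, the latter up to a power of $\ln T$.

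## 2 Preliminary

### 2.1 Notation

Operations on vectors act coordinate-wise, $x^{(j)}$ is the $j$-th coordinate, $\|\cdot\|$ is the Euclidean norm, and $0/0=0$. We write $G_t=\nabla F(x_t)$, and $\mathbb E_t$ for the expectation given the history before $g_t$ is drawn. The errors are
$$\mathcal R_2=\frac1T\sum_{t=1}^T\mathbb E\|G_t\|,\qquad \mathcal R_1=\frac1T\sum_{t=1}^T\mathbb E\|G_t\|_1 .$$
The constants $c,C$, and those hidden in $\lesssim$, depend only on $\beta_1$.

### 2.2 Details of Adam

We study (1) with $m_0=v_0=0$ and deterministic $x_1$. As in [13], there is no bias correction. Put
$$\alpha=1-\beta_1,\qquad\theta=1-\beta_2,\qquad n=\theta T.$$

### 2.3 Assumptions and Conditions

**Assumption A.** $F$ is differentiable, $F\ge F^*$, and $F(x_1)-F^*\le\Delta$ for some $\Delta>0$.

**Assumption B.** There are $L_0>0$, $L_1\ge0$ and $q\in[0,1]$ such that
$$\|\nabla F(y)-\nabla F(x)\|\le(L_0+L_1\|\nabla F(x)\|^q)\|y-x\|\quad\text{whenever }L_1\|y-x\|\le1.$$

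**Assumption C.** There are $\sigma_0,\sigma_1\ge0$ and $p\in[0,2]$ such that $\mathbb E_tg_t=G_t$ and $\mathbb E_t\|g_t-G_t\|^2\le\sigma_0^2+\sigma_1^2\|G_t\|^p$.

Assumption B is weaker than its counterpart in [13], which is imposed on all pairs $x,y$. Set
$$\hat L=L_0+(1-q)L_1,\qquad \hat\sigma^2=\sigma_0^2+(1-p/2)\sigma_1^2,\qquad\nu=1+\sigma_1^2.$$
By Young's inequality, B and C hold with the parameters $(\hat L,L_1,1)$ and $(\hat\sigma,\sigma_1,2)$.

Fix numbers $s_j\in[0,\hat\sigma]$ with $\mathbb E_t(g_t^{(j)}-G_t^{(j)})^2\le s_j^2+\sigma_1^2\|G_t\|^2$. This is no restriction, since $s_j=\hat\sigma$ always works. Define
$$\Lambda=\sqrt{\hat L\Delta}+L_1\Delta,\qquad S=\sum_js_j+d\sigma_1\Lambda,$$
$$N=\min\Big\{T,\ \ln\Big(e+\frac{\Lambda+S}{\epsilon}\Big)\Big\},\qquad M=\max\big\{\sqrt N,\ \min\{N,\ln(edT)\}\big\},$$
with $N=T$ when $\epsilon=0$. Note that $1\le\sqrt N\le M\le N\le T$.

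The three conditions in [13] are that the quadratic and arithmetic means of $\|G_t\|$ are comparable, that the update magnitudes are i.i.d. across coordinates, and that the gradients are dense:

**Condition 3.** $\|G_t\|_1\ge\sqrt d\,\|G_t\|/C_1$ for all $t$.

None of our theorems assumes any of them.

## 3 Main Result

We begin with a bound for a range of parameters.

**Theorem 3.1.** *Suppose Assumptions A–C hold. Let $\beta_1\in[0,1)$, $\epsilon\ge0$, $\theta\le\alpha/2$ and $1\le n\le\sqrt T$. There is $C_0=C_0(\beta_1)\ge1$ such that, if*
$$H\ge C_0\,\frac{\Lambda\sqrt{d(n+N)}+S(n+M)}{\sqrt{nT}}\qquad\text{and}\qquad\gamma=\frac{\Delta}{HT},\tag{2}$$
*then*
$$\mathcal R_2^2\lesssim H(\hat\sigma+\epsilon+\nu H),\qquad\mathcal R_1^2\lesssim\sqrt d\,H(\hat\sigma+\sqrt d\,\epsilon+\nu H),$$
$$\frac1T\sum_{t=1}^T\mathbb E\|G_t\|^2\lesssim\sqrt n\,H(\hat\sigma+\epsilon+\nu\sqrt n\,H).$$

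**Corollary 3.2 (Every $\epsilon\ge0$).** *Suppose Assumptions A–C hold and $\sqrt T\ge\max\{2/\alpha,\ln(edT)\}$. With $\gamma=\Delta/(HT)$, the bounds of Theorem 3.1 hold in both of the following cases.*

***Case 1: parameters tuned to $\epsilon$.*** *Take $\beta_2=1-M/T$ and*
$$H=2C_0\,\frac{\Lambda\sqrt{dN/M}+S\sqrt M}{\sqrt T}\le2C_0(\Lambda\sqrt d+S)\sqrt{M/T}.$$

***Case 2: parameters independent of $\epsilon$.*** *Take $\beta_2=1-T^{-1/2}$ and $H=2C_0(\Lambda\sqrt d+S)T^{-1/4}$. Then $\mathcal R_2=O(T^{-1/8})$ uniformly over $\epsilon\in[0,1]$.*

For fixed $\epsilon>0$, $M$ is bounded in $T$, so Case 1 gives $\mathcal R_2=O(T^{-1/4})$. The leading constant can be improved substantially.

**Theorem 3.3 (Fixed $\epsilon>0$).** *Suppose Assumptions A–C hold with $p,q>0$. Fix $\epsilon>0$ and $\beta_1\in[0,1)$, and put $\chi=(1+\beta_1)/(1-\beta_1)$. Choose $\beta_2=1-(\ln T)/T$ and $\gamma=\sqrt{2\Delta/(\chi dL_0T)}$. Then*
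$$\limsup_{T\to\infty}\sqrt T\,\mathcal R_2^2\le(\sigma_0+\epsilon)\sqrt{2\chi d\Delta L_0},\qquad\limsup_{T\to\infty}\sqrt T\,\mathcal R_1^2\le d\,(\sigma_0+\sqrt d\,\epsilon)\sqrt{2\chi\Delta L_0}.$$

The cases $q=0$ and $p=0$ follow by absorbing $L_1$ into $L_0$ and $\sigma_1^2$ into $\sigma_0^2$.

For the lower bounds, let $\mathcal P(d,\Delta,L,\sigma)$ be the class of $L$-smooth problems on $\mathbb R^d$ that satisfy Assumption A and have additive, i.i.d., centered noise of variance at most $\sigma^2$. On this class we may take $S\le\sqrt d\,\sigma$.

**Theorem 3.4 (Lower bounds).**

***Case 1: the dimension.*** *Let $d\ge2$ and $\beta_1,\beta_2\in[0,1)$, allow any deterministic learning rates $\gamma_t>0$, and let $0\le\epsilon\le\frac1{16}\sqrt{\theta\Delta L/(dT)}$. With a universal $c>0$, some problem in $\mathcal P(d,\Delta,L,\sigma)$ has*
$$\mathcal R_2\ge c\min\Big\{\sqrt{\frac{\Delta L}{\ln(eT)}},\ \Big(\frac{d\Delta L\sigma^2}{T}\Big)^{1/4}+\Big(\frac{d\Delta L}{T}\Big)^{1/2}\Big\}.$$

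***Case 2: the stability constant.*** *Fix $\beta_1\in[0,1)$. Let $T\ge T_0(\beta_1)$, $3\le d\le T^{1/3}$ and $0\le\epsilon\le T^{-6}$, and put $N_\epsilon=\min\{T,\ln(1/\epsilon)\}$. For all $\gamma>0$ and $\beta_2\in[\beta_1,1-1/T]$, some problem in $\mathcal P(d,1,1,1)$ has*
$$\mathcal R_2\gtrsim(d/T)^{1/4}(N_\epsilon/\ln T)^{1/8}.$$

Some upper restriction on $\beta_2$ is needed: for $\epsilon>0$ and $\beta_2\to1$, iteration (1) becomes momentum SGD.

**Finding 1.** Under Condition 3 and $0<\epsilon\le\sigma_0/\sqrt d$, Theorem 3.3 gives
$$\limsup_{T\to\infty}T^{1/4}\mathcal R_2\le C_1(8\chi\Delta L_0\sigma_0^2)^{1/4}.$$
This is the rate sought in [13], without their other two conditions and without $\bar v$. By Case 1 of Theorem 3.4, Assumptions A–C alone cannot give a $T^{-1/4}$ bound that is uniform in both $d$ and $\epsilon$ for parameters chosen independently of $\epsilon$. This includes the parameters of [13].

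**Finding 2.** In Case 2 of Theorem 3.4 we have $N\lesssim N_\epsilon$ and $M\lesssim\sqrt{N_\epsilon\ln T}$. Together with Corollary 3.2, this gives
$$\Big(\frac dT\Big)^{1/4}\Big(\frac{N_\epsilon}{\ln T}\Big)^{1/8}\lesssim\ \inf_{\gamma,\beta_2}\ \sup_{\mathcal P(d,1,1,1)}\mathcal R_2\ \lesssim\Big(\frac dT\Big)^{1/4}(N_\epsilon\ln T)^{1/8},$$
where the infimum is over the range of that case. The error exponent thus moves from $1/4$ to $1/8$ as $\epsilon$ goes from polynomially to exponentially small.

**Finding 3.** Momentum need not approach one. Every fixed $\beta_1$, including $0.9$ and $0$, attains the rates above.

**Finding 4.** The parameters in Theorem 3.3 do not use $\epsilon$, $L_1$, $\sigma_0$ or $\sigma_1$. They support the scaling $\gamma\propto d^{-1/2}$ proposed in [13].

## 4 Proof Sketch

Each step increases the denominator of a coordinate by a relative amount $r_t\in[0,1]$. The sum of these amounts is at most of order $n+N+Y$, where $Y$ is the logarithm of the normalized total gradient energy. Both the curvature error and the bias caused by normalization are charged to $r_t$.

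At $q=1$ and $p=2$, each error is also multiplied by the current objective gap. The gap is correlated with $Y$, so a first-moment argument does not close. We instead construct a positive potential $Z_t$ and control its relative increments by an exponential supermartingale. For small steps, this gives
$$\mathbb E\max_t(Z_t/\Delta)^4\lesssim(\mathbb Ee^Y)^{1/2}\lesssim\big(\mathbb E\max_t(Z_t/\Delta)^4\big)^{1/4},$$
which closes.

Charging the bias to the whole sum of the $r_t$ would cost $N$. However, the part that depends on $\epsilon$ is spent before the coordinate has seen any appreciable stochastic gradient. During that phase, unbiasedness forces the true partial derivative to be small on average. This lowers the cost to $\sqrt N$. Balancing it against curvature gives $n\approx\sqrt N$, and hence the exponent $1/8$.

In the lower bounds, one noisy coordinate slowly descends a slope $\delta$, while the others restore the height it loses. Coordinates with tiny gradients take full steps over ramps hidden between the iterates. Exponentially growing gradients lengthen these steps and defeat small $n$. Rare spikes in the noise produce an uphill drift and defeat large $n$.

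## 5 Conclusion

Adam converges in expectation under generalized smoothness and affine variance with no condition on its trajectory. For fixed $\epsilon>0$, its rate is $T^{-1/4}$, with a leading constant that stays bounded as $\epsilon\to0$. For fixed momentum, the limits $T\to\infty$ and $\epsilon\to0$ do not commute, and the exponent that is uniform in $\epsilon$ is $1/8$.

# Appendix

**Limitations.** The lower bound in $\epsilon$ assumes a constant learning rate and momentum that does not depend on $T$. Both lower bounds concern small $\epsilon$, so they do not show that the constant in Theorem 3.3 is optimal. Under Assumption C alone, $S$ can be of order $d$; sharpness in $d$ is proved on the class $\mathcal P$.

## A Related Work

**Convergence with weak assumptions.** The closest result is [6]. It allows faster variance growth than Assumption C and gives high-probability bounds for $q<2$. It also shows that its rate in expectation fails for $1\le q<2$ when the variance grows cubically. Theorem 3.1 shows that quadratic growth is admissible at $q=1$.

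Several of our tools are known. Predictable surrogate denominators and logarithmic summation come from [17, 2]. Lemma 1 is standard; see [11]. Adding the preconditioned gradient energy to the potential follows [16, 6], and our momentum correction linearizes the usual auxiliary iterate [10, 6]. Lemma 7 adapts [15, 10]. The new ingredients are the multiplicative estimate in Lemma 6 and the treatment of the initial phase in Lemmas 3 and 4.

**Lower bounds.** Dimension-dependent $\ell_1$ lower bounds for AdaGrad appear in [5]. Uphill drift from rare spikes goes back to [14]. Fitting a function to a prescribed trajectory is used in [3], staircases in [7], and truncation by a smooth hinge in [8, 12]. We combine these devices across coordinates. We know of no earlier determination of the exponent of $\ln(1/\epsilon)$, or of the rate at $\epsilon=v_0=0$.

## B Theoretical Analysis

In B.1–B.3, Assumptions A–C hold, $\theta\le\alpha/2$ and $1\le n\le\sqrt T$. Put
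$$\eta=\gamma/\sqrt\theta,\qquad\kappa=\beta_1/\alpha,\qquad\rho=\Lambda/\Delta,\qquad\Psi_t=F(x_t)-F^*+\Delta .$$

### B.1 Useful Lemmas

**Lemma 1.** $\|G_t\|\le2\rho\Psi_t$ *and* $\hat L+L_1\|G_t\|\le3\rho^2\Psi_t$.

**Proof.** Let $\ell=\hat L+L_1\|G_t\|$ and $f=F(x_t)-F^*$. Integrating Assumption B gives
$$F(x_t+z)\le F(x_t)+\langle G_t,z\rangle+\tfrac\ell2\|z\|^2\qquad(L_1\|z\|\le1).\tag{3}$$
Taking $z=-G_t/\ell$ yields $\|G_t\|^2\le2\ell f$. Hence $\|G_t\|\le\sqrt{2\hat Lf}+2L_1f\le2\rho\Psi_t$. The second claim follows from $\hat L\le\rho^2\Delta$ and $L_1\le\rho$. ∎

Lemmas 2–4 concern one coordinate $j$, whose index we omit. Norms still refer to full vectors. Define
$$a_t=\frac{\sqrt{\beta_2v_{t-1}}+\epsilon}{\sqrt\theta},\quad b_t=\frac{\sqrt{v_t}+\epsilon}{\sqrt\theta},\quad r_t=\frac{b_t-a_t}{b_t},\quad y_t=\frac{g_t}{b_t},\quad w_t=\frac{m_t}{b_t},\quad\bar w_t=\frac{m_{t-1}}{a_t}.$$
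Then $x_{t+1}=x_t-\eta w_t$, and the recursion for $m_t$ gives
$$\zeta_t:=(1+\kappa)w_t-\kappa\bar w_t=y_t-\kappa\bar w_tr_t .$$

**Lemma 2.** *Let $c_\theta=\alpha/(1-\beta_1/\sqrt{\beta_2})$. Then $c_\theta\le2$, and:*

1. *$\max\{a_t,|g_t|\}\le b_t\le a_t+|g_t|$, $\;a_{t+1}\le b_t\le a_{t+1}/\sqrt{\beta_2}\le(1+\theta)a_{t+1}$, and $y_t^2\le2r_t$.*
2. *$|w_t|\le2$, $\;\sum_{t\le k}w_t^2\le c_\theta^2\sum_{t\le k}y_t^2$, and $|\bar w_{t+1}-w_t|\le\theta|w_t|$.*
3. *$|\bar w_t|\le3$ and $|\bar w_t|r_t\le12y_t^2$. In particular, $|\zeta_t|\lesssim|y_t|$.*

**Proof.** Since $\beta_2\ge\beta_1$, we have $c_\theta\le1+\sqrt{\beta_1}\le2$. With $A=\sqrt{\beta_2v_{t-1}/\theta}$,
$$g_t^2=(b_t-a_t)\big(\sqrt{A^2+g_t^2}+A\big).\tag{4}$$
Part 1 follows from (4), the definitions and $\theta\le1/2$.

Next, $|w_t|\le(\beta_1/\sqrt{\beta_2})|w_{t-1}|+\alpha|y_t|$ and $|y_t|\le1$. Young's convolution inequality gives the first two claims of part 2, and part 1 gives the third.

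The bound $|w_{t-1}|\le2$ holds for the same gradient sequence with $\epsilon=0$. Hence $|m_{t-1}|\le3A$, so $|\bar w_t|\le3$, and (4) gives $|m_{t-1}|(b_t-a_t)\le2g_t^2$. If $|g_t|\le a_t$, then $b_t\le2a_t$ and $|\bar w_t|r_t\le4y_t^2$. Otherwise $y_t^2\ge1/4$ and $|\bar w_t|r_t\le3\le12y_t^2$. ∎

The following quantities are known before $g_t$ is drawn:
$$\varsigma_t=s_j+\sigma_1\|G_t\|,\quad u_t=|G_t|+\varsigma_t,\quad\tilde b_t=a_t+u_t,\quad\pi_t=\frac{|G_t|}{\tilde b_t},\quad h_t=\frac{G_t^2}{\tilde b_t}.$$
Note that $\mathbb E_tg_t^2\le u_t^2$. Let $D_t=h_t-G_t^2/(b_t+u_t)\in[0,h_t]$. To isolate the initial phase, put
$$b_*=\frac{\Lambda+S}{dT},\qquad I_t=\mathbf 1\Big\{\sum_{k<t}g_k^2<b_*^2\Big\},\qquad r_t'=\frac{I_tg_t^2}{b_*^2+g_t^2},$$
$$\tilde r_t=(1-I_t)r_t+r_t/\sqrt N+\sqrt N\,r_t'.$$

**Lemma 3.** *We have $\pi_t^2\le2\mathbb E_tr_t$. For $\delta\in(0,1)$ and a constant $K=K(\beta_1)$,*
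$$G_t\mathbb E_t\zeta_t\ge(1-\delta)h_t-\frac C\delta\,\frac{u_t^2}{\tilde b_t}\,\mathbb E_tr_t,\tag{5}$$
$$\mathbb E_t[G_t\zeta_t+KD_t]\ge\tfrac12h_t-C(\varsigma_t+b_*)\,\mathbb E_t\tilde r_t.\tag{6}$$

**Proof.** Omit $t$. The case $G=0$ is trivial, so assume $G\neq0$. By Cauchy–Schwarz, $|G|\le\mathbb E[|y|b]\le\tilde b\sqrt{\mathbb Ey^2}$. This proves the first claim.

Since $|\tilde b-b|\le u+(b-a)$, Lemma 2 gives
$$|\zeta-g/\tilde b|\le(u|y|+|g|r)/\tilde b+12\kappa y^2.$$
Both $u\,\mathbb E|y|$ and $\mathbb E[|g|r]$ are at most $u\sqrt{2\mathbb Er}$. Also $\mathbb Ey^2\le\min\{1,u^2/a^2\}\le4u^2/\tilde b^2$ and $\mathbb Ey^2\le2\mathbb Er$, so $\mathbb Ey^2\le(2u/\tilde b)\sqrt{2\mathbb Er}$. Therefore
$$|G\,\mathbb E\zeta-h|\lesssim\pi u\sqrt{\mathbb Er}=\sqrt h\,\sqrt{(u^2/\tilde b)\,\mathbb Er}.\tag{7}$$
Young's inequality gives (5). For (6), there are three cases.

*Suppose $|G|>\varsigma$.* Then $u\le2|G|$ and $u^2/\tilde b\le4h$. By (5), it suffices to show $h\,\mathbb Er\le50\,\mathbb ED$. We have $D=h(b-a)/(b+u)$. If $a\ge|G|$, then $b+u\le3b$ and $D\ge hr/3$. If $a<|G|$, use $g^2/(b+u)^2\le2D/h$ to obtain
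$$G^2\le\mathbb E\frac{g^2}{(b+u)^2}\cdot\mathbb E(b+u)^2\le\frac{2\mathbb ED}{h}(a+2u)^2\le\frac{50G^2\,\mathbb ED}{h}.$$
This suffices because $r\le1$.

*Suppose $|G|\le\varsigma$ and $I=0$.* Then $u^2/\tilde b\le2\varsigma$, and (5) applies.

*Suppose $|G|\le\varsigma$ and $I=1$.* Cauchy–Schwarz gives $\pi u\le|G|\le(b_*+u)\sqrt{\mathbb Er'}$. The right side of (7) is thus at most
$$2(\varsigma+b_*)\sqrt{\mathbb Er\,\mathbb Er'}\le(\varsigma+b_*)\,\mathbb E\tilde r .\qquad∎$$

Let $V=\sum_{t\le T}\|g_t\|^2$ and $Y=\ln\big(1+V/(T(\Lambda+S)^2)\big)$.

**Lemma 4.** *On every path, $\sum_{t\le T}r_t\lesssim n+N+Y$ and $\sum_{t\le T}\tilde r_t\lesssim n+M+Y$.*

**Proof.** If $b_k>0$, then $r_t\le\ln(b_t/a_t)$ for $t>k$. Hence
$$\sum_{t=k+1}^Tr_t\le\ln\frac{b_T}{b_k}+\frac T2\ln\frac1{\beta_2},\tag{8}$$
and the last term is at most $n$. Also $b_T\le b_0+\sqrt V$, where $b_0=\epsilon/\sqrt\theta$. For $\epsilon>0$,
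$$b_T/b_0\le1+\sqrt{\theta V}/\epsilon\le\sqrt n\,e^{Y/2}\big(1+(\Lambda+S)/\epsilon\big).$$
Since $\sum_tr_t\le T$ always holds, the first bound follows for every $\epsilon\ge0$.

Let $k\le T$ be the last index with $I_k=1$. Then $\sum_{t<k}r'_t\le1$, so $\sum_tr_t'\le2$. If $k<T$, then $b_k\ge\beta_2^{T/2}b_*\ge e^{-n}b_*$ and $b_k\ge b_0$. Consequently $b_T/b_k\le1+e^ndT^{3/2}e^{Y/2}$. By (8) and the first bound,
$$\sum_t(1-I_t)r_t\lesssim n+\min\{N,\ln(edT)\}+Y.$$
Adding the three parts of $\tilde r_t$ proves the second bound. ∎

We return to vector notation and set
$$Q_t=\sum_jh_t^{(j)},\qquad\mathcal D_t=\sum_jD_t^{(j)},\qquad\Phi_t=\Psi_t-\kappa\eta\langle G_t,\bar w_t\rangle .$$
Note that $\mathcal D_t\le Q_t\le\|G_t\|\|\pi_t\|$ and $|\Phi_t-\Psi_t|\le6\kappa\rho\eta\sqrt d\,\Psi_t$.

**Lemma 5.** *If $2\rho\eta\sqrt d\le1$, then*
$$\Phi_{t+1}\le\Phi_t-\eta\langle G_t,\zeta_t\rangle+(\tfrac12+\kappa)\eta^2(\hat L+L_1\|G_t\|)\|w_t\|^2+\kappa\theta\eta\|G_{t+1}\|\|w_t\|,\tag{9}$$
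$$Q_{t+1}\le Q_t-\mathcal D_t+\theta Q_{t+1}+4\|\pi_{t+1}\|\|G_{t+1}-G_t\|.\tag{10}$$

**Proof.** The step has length at most $2\eta\sqrt d\le1/\rho$, so Assumption B applies. With Lemma 2, it gives
$$-\langle G_{t+1},\bar w_{t+1}\rangle\le-\langle G_t,w_t\rangle+\eta(\hat L+L_1\|G_t\|)\|w_t\|^2+\theta\|G_{t+1}\|\|w_t\|.$$
Multiply by $\kappa\eta$ and add (3) with $z=-\eta w_t$. This is (9).

For (10), fix a coordinate and let $z=G_{t+1}/\tilde b_{t+1}$, so that $|z|=\pi_{t+1}\le1$. Then
$$h_{t+1}=2zG_{t+1}-z^2\tilde b_{t+1},\qquad h_t-D_t\ge2zG_t-z^2(b_t+u_t),$$
$$b_t+u_t-\tilde b_{t+1}\le\theta a_{t+1}+|G_{t+1}-G_t|+\sigma_1\|G_{t+1}-G_t\|.$$
Hence
$$h_{t+1}-h_t+D_t\le\theta h_{t+1}+3\pi_{t+1}|G_{t+1}-G_t|+\sigma_1\pi_{t+1}^2\|G_{t+1}-G_t\|.$$
Sum over the coordinates. Since $\tilde b_{t+1}^{(j)}\ge\sigma_1\|G_{t+1}\|$, we have $\sigma_1\|\pi_{t+1}\|\le1$, and (10) follows. ∎

**Lemma 6 (Stability).** *Let*
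$$W=\max_{t\le T+1}\Psi_t+\eta\sum_{t\le T}Q_t,\qquad B=\rho^2\eta^2d(n+N)+\eta S(n+M)/\Delta .$$
*There is $c_0=c_0(\beta_1)>0$ such that $\rho\eta\sqrt d+\eta S\sqrt N/\Delta\le c_0$ implies $\mathbb EW^4\le Ce^{CB}\Delta^4$.*

**Proof.** The implicit constants below do not depend on $c_0$, which is chosen last. Define the predictable process
$$Z_t=\Phi_t+K\eta Q_t+\frac\eta2\sum_{k<t}Q_k .$$
For small $c_0$, we have $Z_t\ge\Phi_t\ge\Psi_t/2$, $Z_1\lesssim\Delta$ and $W\le4\max_{t\le T+1}Z_t$.

*Relative increments.* Lemma 1 gives $\|G_{t+1}-G_t\|\le3\rho^2\eta\Psi_t\|w_t\|$ and $\|G_{t+1}\|\lesssim\rho\Psi_t$. Insert these and $\theta Q_{t+1}\le\theta\|G_{t+1}\|\|\pi_{t+1}\|$ in (9) and (10). Young's inequality then gives
$$Z_{t+1}\le Z_t\Big[1+X_t+C'\big(\rho^2\eta^2\|w_t\|^2+\rho^2\eta^2\|\pi_{t+1}\|^2+\theta^2\big)\Big],\tag{11}$$
where $C'=C'(\beta_1)$ and $X_t=\eta\big(Q_t/2-\langle G_t,\zeta_t\rangle-K\mathcal D_t\big)/Z_t$.

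Let $\omega_j=(s_j+\sigma_1\Lambda+b_*)/\Delta$. Then $\varsigma_t^{(j)}+b_*\le2\omega_j\Psi_t$ and $\sum_j\omega_j\le2S/\Delta+\rho/T$. Set
$$X_t'=X_t+C'\rho^2\eta^2\|\pi_t\|^2,\qquad U_t=\sum_j\big(\rho^2\eta^2r_t^{(j)}+\eta\omega_j\tilde r_t^{(j)}\big).$$
We have $|X'_t|\lesssim\rho\eta(\|y_t\|+\|\pi_t\|)\lesssim c_0$. Since $\tilde r_t^{(j)}\le3\sqrt N$, also $0\le U_t\lesssim c_0$. Lemmas 2 and 3 give
$$\mathbb E_tX'_t\lesssim\mathbb E_tU_t,\qquad\mathbb E_t(X'_t)^2\lesssim\mathbb E_tU_t.$$

*A supermartingale.* Put $\xi_t=16X_t'-C''U_t$. First take $C''$ large. Then take $c_0$ so small that $|\xi_t|\le1$ and $C''U_t\le1/4$. This gives
$$\mathbb E_te^{\xi_t}\le1+\mathbb E_t[\xi_t+\xi_t^2]\le1+\mathbb E_t\big[16X_t'+512(X_t')^2-C''U_t/2\big]\le1 .$$
Let $\mathcal M=\max_{0\le k\le T}\exp(\sum_{t\le k}\xi_t)$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\mathcal M\ge z)\le1/z$. Hence $\mathbb E\sqrt{\mathcal M}\le2$.

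*Closing the estimate.* Iterate (11), using $1+x\le e^x$, Lemma 2, $\theta^2T\le1$ and $\|\pi_{k+1}\|^2\le d$. We obtain
$$\ln(Z_{k+1}/Z_1)\le\sum_{t\le k}X_t'+C\Big(1+\sum_{t\le k}U_t\Big).$$
By Lemma 4, $\sum_{t\le T}U_t\lesssim1+B+c_0Y$. For small $c_0$, it follows that
$$(W/\Delta)^4\lesssim e^{CB}\mathcal M^{1/4}e^{Y/2}.$$
Let $z=\mathbb E(W/\Delta)^4\ge1$. It is finite because the iterates lie in a deterministic ball. By Lemma 1, $\mathbb E_t\|g_t\|^2\lesssim(\Lambda+S)^2(\Psi_t/\Delta)^2$, so $\mathbb Ee^Y\lesssim z^{1/2}$. Cauchy–Schwarz now gives $z\lesssim e^{CB}z^{1/4}$, which proves the lemma. ∎

**Lemma 7.** *Suppose $\frac1T\sum_t\mathbb EQ_t/\sqrt\theta\le J$ with $J>0$. Put $\tilde\sigma=\hat\sigma+\epsilon+J$ and*
$$\mu_t=\big(\beta_2\|v_{t-1}\|_1+\theta(\hat\sigma^2+\nu\|G_t\|^2)+\tilde\sigma^2\big)^{1/2}.$$
*Then*
$$\frac{\|G_t\|^2}{\mu_t}\le\frac{4Q_t}{\sqrt\theta},\qquad\frac1T\sum_t\mathbb E\mu_t\lesssim\hat\sigma+\epsilon+\nu J,\qquad\mathcal R_2^2\lesssim J(\hat\sigma+\epsilon+\nu J).$$

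**Proof.** The first claim follows from $\sqrt\theta\,\tilde b_t^{(j)}\le4\mu_t$. Let $\lambda_t=(\|v_t\|_1+\tilde\sigma^2)^{1/2}$. Then $\lambda_0=\tilde\sigma$ and $\mathbb E_t\lambda_t\le\mu_t$. Write $\mu_t^2=A+\theta\nu\|G_t\|^2$, where $0\le A\le(1-\theta)\lambda_{t-1}^2+2\theta\tilde\sigma^2$. By concavity of the square root,
$$\mu_t\le\sqrt A+\frac{\theta\nu\|G_t\|^2}{\mu_t}\le\Big(1-\frac\theta2\Big)\lambda_{t-1}+\theta\tilde\sigma+4\theta\nu\frac{Q_t}{\sqrt\theta}.$$
Take expectations, sum, and use $\theta T\ge1$. This gives $\frac1T\sum_t\mathbb E\mu_t\le4\tilde\sigma+8\nu J$. The last claim follows from the first two by Cauchy–Schwarz. ∎

### B.2 Proofs of Theorem 3.1 and Corollary 3.2

Since $\eta=\Delta/(H\sqrt{nT})$, condition (2) reads
$$\rho\eta\sqrt{d(n+N)}+\eta S(n+M)/\Delta\le1/C_0.$$
For large $C_0$, Lemma 6 applies with $B\le1$. Thus $\mathbb EW^4\lesssim\Delta^4$. On every path,
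$$\frac1T\sum_t\frac{Q_t}{\sqrt\theta}\le\frac{W}{\gamma T}=\frac{HW}{\Delta}.\tag{12}$$
Lemma 7 with $J=CH$ proves the bound on $\mathcal R_2$.

For $\mathcal R_1$, Cauchy–Schwarz gives $\mathcal R_1^2\le J\cdot\frac1T\sum_t\mathbb E\sqrt\theta\|\tilde b_t\|_1$. Moreover,
$$\sqrt\theta\|\tilde b_t\|_1\le2\sqrt d\,\mu_t+d\epsilon+2\sqrt\theta\,S\Psi_t/\Delta,$$
and $\sqrt\theta S\le H$ by (2). Lemma 7 gives the second bound.

Finally, let $\mathcal X=\frac1T\sum_t\mathbb E\|G_t\|^2<\infty$. Since $\|v_t\|_1\le\theta V$, we have $\mathbb E\max_t\mu_t^2\lesssim n(\hat\sigma^2+\nu\mathcal X)+\tilde\sigma^2$. By (12), Lemma 7 and Cauchy–Schwarz,
$$\mathcal X\le\frac{4H}{\Delta}\mathbb E\big[W\max_t\mu_t\big]\lesssim H\big(\sqrt n\,\hat\sigma+\epsilon+H+\sqrt{n\nu\mathcal X}\big).$$
Solving for $\mathcal X$ proves the third bound.

In both cases of Corollary 3.2, $M\le n\le\sqrt T$, so $\theta\le T^{-1/2}\le\alpha/2$ and $n+M\le2n$. Condition (2) follows from $n+N\le2N$ in Case 1 and $n+N\le2T$ in Case 2. ∎

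### B.3 Proof of Theorem 3.3

Fix $\delta\in(0,1)$. Since $p,q>0$, Assumptions B and C hold with exponents $1$ and $2$, with $\hat L=L_0+\delta$ and $\hat\sigma^2=\sigma_0^2+\delta$, after increasing $L_1$ and $\sigma_1$. Apply the lemmas with these constants and $s_j=\hat\sigma$. In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on every parameter except $T$.

*A first estimate.* Here $n=\ln T$, $N=O(1)$, $\eta=O(n^{-1/2})$ and $B=O(\sqrt{\ln T})$. For large $T$, Lemma 6 gives $\mathbb EW^4\le T^{o(1)}$. Lemma 7 with $J=\mathbb EW/(\gamma T)$ then gives $\mathcal R_2\le T^{-1/4+o(1)}$. Since $\|G_t\|\le2\rho W$, Hölder's inequality yields
$$\frac1T\sum_t\mathbb E\|G_t\|^k=o(1)\quad(k=1,2,3),\qquad\mathbb EV/T\le\hat\sigma^2+o(1).\tag{13}$$
Let $\Omega=\sum_{t,j}r_t^{(j)}$. Since $\mathbb Ee^Y=O(1)$, Lemma 4 gives $\mathbb E\Omega^2=O(\ln^2T)$. By Lemma 2, (8), Jensen's inequality and $c_\theta\to1$,
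$$\sum_t\mathbb E\|w_t\|^2\le c_\theta^2d\Big[T\ln\frac1{\beta_2}+2\ln\Big(1+\frac{\sqrt{\theta\,\mathbb EV}}{\epsilon}\Big)\Big]=(1+o(1))dn.\tag{14}$$

*The refined estimate.* Sum (9), take expectations and apply (5). We have $\Phi_1\le2\Delta$, $\Phi_{T+1}\ge(1-o(1))\Delta$ and $\frac12+\kappa=\chi/2$. With (14),
$$(1-\delta)\eta\sum_t\mathbb EQ_t\le\Delta+\tfrac\chi2(L_0+\delta)\gamma^2dT+o(1)+\mathcal T_1+\mathcal T_2+\mathcal T_3,$$
where the three remainders are as follows.

The term $\mathcal T_1$ is the error in (5). Since $\tilde b_t^{(j)}\ge\epsilon/\sqrt\theta$ and $u_t^{(j)}=O(W)$,
$$\mathcal T_1=O(\eta\sqrt\theta)\,\mathbb E[W^2\Omega]\le T^{-1/2+o(1)}.$$

The term $\mathcal T_2$ comes from the last term of (9). By Cauchy–Schwarz,
$$\mathcal T_2=O(\theta\eta\sqrt T)\,\mathbb E[W\sqrt\Omega]\le T^{-1/2+o(1)}.$$

The last term is $\mathcal T_3=O(\eta^2)\sum_t\mathbb E[\|G_t\|\|w_t\|^2]$. By convexity,
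$$\eta^2\|w_t\|^2\le\frac{\gamma^2}{\epsilon^2}\sum_{k\le t}\alpha\beta_1^{t-k}\|g_k\|^2 .$$
Steps have length $O(\eta)=o(1)$, so $1+\|G_{t+1}\|\le(1+O(\eta))(1+\|G_t\|)$ on every path. Summing a geometric series gives $\sum_{t=k}^T\alpha\beta_1^{t-k}\|G_t\|\le2\|G_k\|+o(1)$, with a deterministic $o(1)$. Since $\gamma^2=O(1/T)$, (13) yields
$$\mathcal T_3=O(1/T)\sum_k\mathbb E\big[(\|G_k\|+o(1))(1+\|G_k\|^2)\big]=o(1).$$

Substituting $\gamma$, we obtain
$$\frac1T\sum_t\frac{\mathbb EQ_t}{\sqrt\theta}\le\frac{1+\delta/(2L_0)+o(1)}{1-\delta}\sqrt{\frac{2\chi d\Delta L_0}{T}}.\tag{15}$$
Finally, $\sqrt\theta\,\tilde b_t^{(j)}\le(v_{t-1}^{(j)})^{1/2}+\epsilon+O(\sqrt\theta W)$ and $\sum_t\|v_{t-1}\|_1\le V$. By (13),
$$\frac1T\sum_t\mathbb E\sqrt\theta\|\tilde b_t\|_\infty\le\hat\sigma+\epsilon+o(1),\qquad\frac1T\sum_t\mathbb E\sqrt\theta\|\tilde b_t\|_1\le\sqrt d\,\hat\sigma+d\epsilon+o(1).$$
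By Cauchy–Schwarz, multiplying these by (15) bounds $\mathcal R_2^2$ and $\mathcal R_1^2$ respectively. Let $T\to\infty$ and then $\delta\to0$. ∎

## C Proof of Theorem 3.4

Symbols introduced in this section are local to it. By translation, assume $x_1=0$. Put
$$\Gamma_t=\gamma_t\frac{1-\beta_1^t}{\sqrt{1-\beta_2^t}},\qquad\epsilon_t=\frac{\epsilon}{\sqrt{1-\beta_2^t}}.$$
We use the elementary bound $1/(1-\beta^t)\le1+1/((1-\beta)t)$ for $\beta\in[0,1)$.

### C.1 The construction

Consider a function
$$P(x)=-\delta x^{(1)}+\sum_{j=2}^{k+1}\varphi(x^{(j)})+\vartheta\sum_{j>k+1}x^{(j)},$$
where $\varphi(0)=0$, $\varphi'$ is $(L/2)$-Lipschitz and $\|\nabla P\|^2\le\Delta L/2$. Define $\psi\in C^1$ by $\psi(u)=u$ for $u\ge-\Delta/2$ and $\psi'(u)=(3/2+u/\Delta)_+$ otherwise. Then $F=\psi\circ P$ satisfies $F(0)=0$ and $F\ge-\Delta$. Its gradient has Lipschitz constant at most $L/2+\sup\|\nabla P\|^2/\Delta\le L$.

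With the same noise, the runs on $P$ and $F$ agree while $P(x_t)\ge-\Delta/2$. It therefore suffices to show that the run on $P$ satisfies
$$\mathbb P\big(P(x_t)\ge-\Delta/2\text{ for all }t\le T\big)\ge1/2,\tag{16}$$
because (16) implies $\mathcal R_2\ge\delta/2$ on $F$.

For some $\tau\ge\delta$, let the $g_t^{(1)}\in\{-\tau,\tau\}$ be i.i.d. with mean $-\delta$. Their variance is $\tau^2-\delta^2$. Coordinates $2,\dots,k+1$ have no noise.

**Lemma 8 (Hidden ramps).** *For $c_1\in(0,1]$ there is $c_2>0$, depending only on $c_1$, with the following property. Let $d/4\le k\le d-1$, $\delta^2\le c_2\Delta L/\ln(eT)$ and*
$$0<\iota_1\le\dots\le\iota_{T+1}\le\bar\iota:=\tfrac1{16}\sqrt{\Delta L/(dT)} .$$
*Let $0=z_1<\dots<z_{T+1}$ be the scalar Adam iterates for the gradients $-\iota_t$, and put $\ell_t=z_{t+1}-z_t$. Suppose $\ell_t\ge c_1\Gamma_t$ and $\iota_{t+1}-\iota_t\le L\ell_t/4$.*

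*Then there is $\varphi$ with $\varphi(0)=0$, $\varphi'(z_t)=-\iota_t$, $|\varphi'|\le\frac14\sqrt{\Delta L/d}$ and $(L/2)$-Lipschitz derivative, such that with probability at least $3/4$, for all $t\le T$,*
$$-\delta x_t^{(1)}+k\varphi(z_t)\ge-\frac\Delta4-\Sigma_t,\qquad\Sigma_t:=\sum_{i<t}\Big(\frac{\delta^2\Gamma_i}{\tau}-\frac{dL\ell_i^2}{256}\Big)_+.$$

**Proof.** Let $a=\frac14\sqrt{\Delta L/d}$, so that $a\ge4\bar\iota$. On $[z_1,z_{T+1}]$, let $\varphi'$ be the piecewise linear interpolation of the values $-\iota_t$, plus
$$\min\big\{a,\ \tfrac L4\operatorname{dist}(z,\{z_1,\dots,z_{T+1}\})\big\}.$$
Extend $\varphi'$ continuously by constants. It has the stated properties, and
$$\varphi(z_{t+1})-\varphi(z_t)\ge\tfrac{\ell_t}2\min\{a,L\ell_t/8\}-\bar\iota\,\ell_t.\tag{17}$$

Let $\xi_t=g_t^{(1)}+\delta$. Define the lower triangular matrix $A_{ti}=\alpha\beta_1^{t-i}/(1-\beta_1^t)$ for $i\le t$. Since $A_{ti}\le\alpha\beta_1^{t-i}+1/t$, the inequalities of Young and Hardy give $\|A\|_{2\to2}\le1+2=3$. As $v_t^{(1)}=\tau^2(1-\beta_2^t)$, step $t$ changes $-\delta x^{(1)}$ by
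$$\frac{\delta\Gamma_t}{\tau+\epsilon_t}\big(-\delta+(A\xi)_t\big)\ \ge\ -\delta\Gamma_t .$$

Call step $t$ long if $L\ell_t>8a$, and short otherwise. By (17), a long step increases $k\varphi$ by at least $ka\ell_t/4\ge c_1\sqrt{d\Delta L}\,\Gamma_t/64$. This is at least $\delta\Gamma_t$ for small $c_2$, so long steps can be discarded. A short step increases $k\varphi$ by at least
$$k\Big(\frac{L\ell_t^2}{32}-\frac{8\bar\iota^2}{L}\Big)\ge\frac{dL\ell_t^2}{256}+\frac{c_1^2dL\Gamma_t^2}{256}-\frac{\Delta}{32T}.$$

Fix $t$. Let $\Xi$ and $E$ be the sums of $\delta\Gamma_i(A\xi)_i/(\tau+\epsilon_i)$ and of $\Gamma_i^2$ over the short steps $i<t$. If $E=0$, then $\Xi=0$. Otherwise, $\Xi$ is a linear form in independent centered variables of range $2\tau$, and its coefficient vector has norm at most $3\delta\sqrt E/\tau$. Put $z=\Delta/8+c_1^2dLE/256$, so that $z^2\ge c_1^2\Delta LE/512$. By Hoeffding's inequality,
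$$\mathbb P(\Xi\le-z)\le\exp\Big(-\frac{z^2}{18\delta^2E}\Big)\le\exp\Big(-\frac{c_1^2\Delta L}{9216\,\delta^2}\Big)\le\frac1{4T}$$
for small $c_2$. Take a union bound over $t$ and add the increments. ∎

We call $\iota_t\equiv\bar\iota$ the *constant ramp*. If $\epsilon\le\sqrt\theta\,\bar\iota$, it has $\ell_t=\Gamma_t\bar\iota/(\bar\iota+\epsilon_t)\ge\Gamma_t/2$, so Lemma 8 applies with $c_1=1/2$. In every construction below, $\delta^2\le\Delta L/4$ and $d\vartheta^2\le\Delta L/8$. Hence $\|\nabla P\|^2\le\Delta L/2$, as required.

### C.2 Case 1

Use the constant ramp, $k=d-1$ and $\vartheta=0$. With $H_0=\sqrt{d\Delta L/T}$ and a small universal $c$, set
$$\delta=c\min\Big\{\sqrt{\Delta L/\ln(eT)},\ \max\{\sqrt{\sigma H_0},H_0\}\Big\},\qquad\tau=\max\{\sigma,\delta\}.$$
The noise variance is at most $\sigma^2$, and $\delta^2/\tau\le cH_0$. Maximizing each summand of $\Sigma_T$ over $\Gamma_i$ gives
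$$\Sigma_T\le\frac{256\,T\delta^4}{\tau^2dL}\le256c^2\Delta\le\Delta/4.$$
This proves (16). ∎

### C.3 Case 2

Now $\Delta=L=\sigma=1$. Take $\tau=1/2$ and
$$\delta=c\,(d/T)^{1/4}(N_\epsilon/\ln T)^{1/8},$$
with $c=c(\beta_1)\le1$ small. Since $\delta\le T^{-1/24}$, the smallness conditions on $\delta$ hold for large $T$. So does $\epsilon\le\sqrt\theta\,\bar\iota$. We also have $N_\epsilon\ge\ln T$ and
$$\alpha\gamma\le\Gamma_t\le\gamma\sqrt{1+1/(\theta t)} .\tag{18}$$
The following three regimes cover all parameters.

**(i) $\gamma\le1/T$.** Use the constant ramp, $k=d-1$ and $\vartheta=0$. By (18), $\Sigma_T\le2\delta^2\sum_t\Gamma_t\le6\delta^2\gamma T\le1/4$. This gives (16).

**(ii) $\gamma>1/T$ and $n\le\sqrt{N_\epsilon\ln T}$.** Take $k=d-1$, $\vartheta=0$ and
$$\iota_t=T^{-2}e^{-\mu(T+1-t)},\qquad\mu=N_\epsilon/(2T)\le1/2 .$$
Then $\iota_1\ge T^{-2}\sqrt\epsilon\ge\epsilon/\sqrt\theta$. A ramp coordinate has $|m_t|\ge\alpha\iota_t$ and $v_t\le\theta\iota_t^2\min\{t,1/\mu\}$. Hence
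$$\ell_t\ge\frac{\alpha\gamma}{2\sqrt{\theta\min\{t,1/\mu\}}},\qquad\frac{\Gamma_t^2}{\ell_t^2}\lesssim\frac\theta\mu+\min\Big\{1,\frac1{\mu t}\Big\}.$$
Since $\theta/\mu=2n/N_\epsilon\le2$, we get $\ell_t\gtrsim\Gamma_t\gtrsim1/T$. As $\iota_{T+1}=T^{-2}$, all hypotheses of Lemma 8 hold for large $T$. By Young's inequality,
$$\Sigma_T\le\frac{256\delta^4}{d}\sum_t\frac{\Gamma_t^2}{\ell_t^2}\lesssim\frac{\delta^4T(n+\ln T)}{dN_\epsilon}\lesssim c^4 .$$
This is at most $1/4$ for small $c$, and (16) follows.

**(iii) $n>\sqrt{N_\epsilon\ln T}$.** Let $k'=\lfloor(d-1)/2\rfloor$ and $k=d-1-k'$. Both are at least $d/4$. Use the constant ramp, and put
$$w=\Big\lceil\frac{6\ln T}{\theta}\Big\rceil,\qquad\varpi=\frac{\alpha^2}{120w},\qquad\vartheta=\sqrt{\frac{\varpi}{8d}} .$$
Independently at each step, a *spike* occurs with probability $\varpi$. Each of the last $k'$ coordinates receives the gradient $\vartheta(2/\varpi-1)$ at a spike and $-\vartheta$ otherwise. This has mean $\vartheta$ and variance at most $1/(2d)$, so the total noise variance is below $1$.

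Let $J_t$ count the spikes up to time $t$. The averages $J_t/t$ form a nonnegative reversed martingale of mean $\varpi$. By Doob's inequality, with probability at least $3/4$,
$$J_t\le4\varpi t\quad\text{for all }t.\tag{19}$$
Work on this event, and fix one of the last $k'$ coordinates.

Call step $t$ quiet if no spike lies in $(t-w,t]$. For large $T$, we have $\beta_1^w\le\beta_2^w\le T^{-6}$, $\varpi\ge T^{-2}$ and $\epsilon\le\vartheta\sqrt\theta$. At a quiet step,
$$m_t\le-\alpha\vartheta+\frac{2\vartheta\beta_1^w}{\varpi}\le-\frac{\alpha\vartheta}2,\qquad v_t\le\vartheta^2(1-\beta_2^t)+\frac{4\vartheta^2\beta_2^w}{\varpi^2}\le2\vartheta^2(1-\beta_2^t).$$
The coordinate therefore increases by at least $\alpha\Gamma_t/5$.

Only spikes can move the coordinate to the left. Since $v_t\ge\theta\beta_2^{t-i}g_i^2$ and $\beta_1\le\beta_2$, a spike at time $i$ contributes at most $\gamma\alpha\beta_1^{(t-i)/2}/\sqrt\theta$ to the leftward motion at time $t$. Its total contribution is at most $2\gamma/\sqrt\theta\le2\gamma w$.

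At most $wJ_t$ of the first $t$ steps are not quiet. By (19), no spike occurs before time $1/(4\varpi)\ge1/\theta$, so these steps have $\Gamma_i\le\sqrt2\gamma$. Combining this with (18) and (19),
$$x_{t+1}^{(j)}\ge\frac\alpha5\sum_{i\le t}\Gamma_i-3\gamma wJ_t\ge\frac\alpha5\sum_{i\le t}\Gamma_i-\frac{\alpha^2\gamma t}{10}\ge\frac{\alpha}{10}\sum_{i\le t}\Gamma_i .$$
Finally,
$$k'\vartheta\gtrsim\sqrt{\frac{d\theta}{\ln T}}\ge\sqrt{\frac dT}\Big(\frac{N_\epsilon}{\ln T}\Big)^{1/4}=\frac{\delta^2}{c^2}.$$
For small $c$, the last $k'$ coordinates thus contribute at least $2\delta^2\sum_{i<t}\Gamma_i\ge\Sigma_t$ to $P(x_t)$. The event (19) and the event of Lemma 8 hold together with probability at least $1/2$. On their intersection, $P(x_t)\ge-1/4$ for all $t\le T$. This proves (16) and completes the proof. ∎
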